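# Confidence-aware Variance Bounds for Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier may abstain on inputs for which it lacks confidence. Wu et al. (2024) stated a generalization bound for such classifiers that depends on the intra-class variance of the features and decays as $m^{-1/2}$ in the sample size $m$. This work proves a bound that depends on the variance carried by the accepted errors and, at a discount, by the rejected samples. The remaining variance appears only inside a logarithm. The bound is dimension-free, requires only finite second moments, and gives rates between $m^{-1/2}$ and $m^{-1}$, up to logarithms. Its variance term is tight for two classes, including the logarithm. It also repairs the earlier bound, which we show to be false for a trained classification layer. Finally, giving up $\epsilon$ of the coverage reduces the variance term in the selective risk to order $1/(\epsilon m)$ up to a logarithm, and no learner can improve this order.

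## 1 Introduction

When wrong predictions are costly, a classifier should be able to pass difficult inputs to a human. Selective classification formalizes this by pairing a classifier with a confidence function, and seeks a low error rate on a large accepted set (Chow, 1970; El-Yaniv & Wiener, 2010).

A central question is which properties of the features make a selective classifier generalize. Wu et al. (2024) proposed the intra-class variance, and used a bound in this quantity to motivate their contrastive method CCL-SC. Their method distinguishes samples by correctness and confidence, but their bound charges for the variance of every sample equally.

In this work, we show that the distinction belongs in the bound. Theorem 4.1 replaces the intra-class variance by a *selective variance*, which gives no weight to correctly accepted samples. The theorem suggests abstaining on features far from the class means. Theorem 5.1 shows that this yields a fast rate with no tail assumption, and improves the variance term of the penalized loss by nearly the square root of the abstention cost. Theorems 6.1 and 6.2 give the corresponding lower bounds. All results concern a fixed feature map and hold uniformly over the classification layer.

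## 2 Related Work

### 2.1 Selective Classification

Geifman & El-Yaniv (2017) studied Softmax Response (SR), the largest predicted probability, as a confidence function. Cortes et al. (2016) introduced the Max Hinge loss and gave Rademacher bounds for learning with rejection. Abstention yields fast rates for VC classes (Bousquet & Zhivotovskiy, 2019), and randomized abstention does so online (Neu & Zhivotovskiy, 2020; van der Hoeven, 2020). Kalan et al. (2026) give minimax results under class-conditional error constraints. Rejecting distant inputs is an old idea (Dubuisson & Masson, 1993). We quantify its benefit when only the intra-class variance is controlled.

### 2.2 Margin Bounds

For binary homogeneous halfspaces on the unit ball, Larsen & Schalburg (2025) proved the tight margin bound, matching Grønlund et al. (2020). With margin $\rho$ and empirical margin loss $\hat L$, its leading term is $\sqrt{\hat L\ln(e/\hat L)/(\rho^2m)}$.

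Rademacher bounds can replace the radius by a second moment (Bartlett & Mendelson, 2002), but they do not improve when the loss is small. For $k$ classes, vector contraction costs a factor $\sqrt k$ (Maurer, 2016). Covering arguments avoid that factor, at the price of logarithms of $km$ and a dependence on the largest feature norm (Lei et al., 2019). Within-class spread also appears in the bounds of Chuang et al. (2021) and Galanti et al. (2022), without weighting by the loss. Our variance term combines a second-moment assumption, the optimal improvement at small loss, and a $\sqrt{\ln k}$ dependence on the number of classes.

The proof builds on perceptron-based covers (Zhang, 2002), label-efficient prediction (Cesa-Bianchi et al., 2005), fractional covers (Alon et al., 2021; Block et al., 2021), and PAC-Bayesian chaining (Audibert & Bousquet, 2007). Its new step is to use a single perceptron run for all feature norms and all accuracy levels, so that the number of levels does not enter the bound.

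## 3 Selective Classification Problem

Let $S$ consist of $m$ independent samples from a distribution $\mathcal D$ on $\mathcal X\times[k]$, where $k\ge2$. The classifier is $f=l\circ c$. The feature map $c:\mathcal X\to\mathbb R^d$ satisfies $\mathbb E\|c(x)\|^2<\infty$, and the classification layer is $l(z)=\operatorname{softmax}(Wz+b)$. We write $\|l\|_2=\|W\|_F$ and $\hat y=\arg\max_jf_j(x)$.

The confidence function is $g=\psi\circ f$, where $\psi$ is a fixed $[0,1]$-valued function that is $1$-Lipschitz for the $\ell_1$ norm. SR is an example. The model abstains when $g(x)<h$, for a threshold $h\in[0,1]$. Its coverage and selective risk are
$$\phi(g)=\Pr[g(x)\ge h],\qquad R(f,g)=\Pr[\hat y\ne y\mid g(x)\ge h].$$
For an abstention cost $\lambda\in(0,1]$, no larger than the cost of an error, the selective classification loss is
$$L_0=I[\hat y\ne y]\,I[g(x)\ge h]+\lambda I[g(x)<h].$$

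The map $c$ is fixed independently of $S$. Some such restriction is necessary. A map that memorizes $S$ and sends all other inputs of each class to the prototype of a wrong class can have zero variance, zero training loss and error one.

Throughout, $C$ denotes a universal constant that may change between occurrences.

## 4 Theoretical Analysis

Let $\gamma=f_y(x)-\max_{j\ne y}f_j(x)$. For $\rho,\rho',\alpha,\beta>0$, the Max Hinge loss is $L_{\rm MH}=\max\{L_A,\lambda L_R\}$, where
$$L_A=\Big(1+\frac\alpha2\Big(\frac{g(x)-h}{\rho'}-\frac\gamma\rho\Big)\Big)_+,\qquad L_R=\Big(1-\beta\,\frac{g(x)-h}{\rho'}\Big)_+ .$$
At $h=0$ this is the formula of Wu et al. (2024). Subtracting $h$ makes it an upper bound on $L_0$ at every threshold. Put
$$\tilde\rho=\min\Big\{\frac{\rho}{4\alpha},\frac{\rho'}{4\beta\lambda+2\alpha}\Big\},\qquad \mu_y=\mathbb E[c(x)\mid y],\qquad \operatorname{Var}_{\rm intra}=\mathbb E\|c(x)-\mu_y\|^2 .$$
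For balanced classes this variance agrees with theirs. Their Theorem 4.1 asserts that, with probability at least $1-\delta$,
$$\mathbb E_{\mathcal D}L_0\le\mathbb E_SL_{\rm MH}+4\sqrt{\frac{\operatorname{Var}_{\rm intra}}{\tilde\rho^2m}+\frac{4}{m\|l\|_2^2}+\frac{\ln(6m/\delta)}{m}}.\tag{1}$$
Section 6 shows that (1) fails when $l$ is chosen using $S$. The variance must be measured in the scale-invariant form $\kappa=\|l\|_2^2\operatorname{Var}_{\rm intra}/\tilde\rho^2$, and a term depending on $k$ is also needed.

Let $\nu=\lambda\max\{1,\beta\tilde\rho/\rho'\}\le1$. We define the *selective variance* by
$$\operatorname{Var}_{\rm sel}=\mathbb E_{\mathcal D}\big[\omega\,\|c(x)-\mu_y\|^2\big],\qquad
\omega=\begin{cases}1&\text{if accepted and misclassified},\\ \nu^2&\text{if rejected},\\ 0&\text{if accepted and correct}.\end{cases}$$
Thus $\operatorname{Var}_{\rm sel}\le\operatorname{Var}_{\rm intra}$. If $\beta\le2\alpha$, then $\nu=\lambda$ and $\omega=L_0^2$. Finally, let $\hat L=\mathbb E_S\min\{1,L_{\rm MH}\}$ and
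$$\Lambda=k^2\ln\big(km(1+1/\tilde\rho)\big)+\ln\frac1\delta,\qquad \operatorname{Rem}(t)=\sqrt{\frac{t\Lambda}{m}}+\frac\Lambda m .$$

**Theorem 4.1.** *For all $\rho,\rho',\alpha,\beta>0$, $\lambda\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every layer $l$ and threshold $h$ satisfy*
$$\mathbb E_{\mathcal D}L_0\le\hat L+C\,\mathcal V+C\operatorname{Rem}(\hat L),\qquad
\mathcal V=\sqrt{\frac{\|l\|_2^2\operatorname{Var}_{\rm sel}}{\tilde\rho^2m}\,\ln\frac{ek\operatorname{Var}_{\rm intra}}{\operatorname{Var}_{\rm sel}}},$$
*where $\mathcal V=0$ if $\operatorname{Var}_{\rm sel}=0$.*

Since $v\ln(ekV/v)$ increases on $[0,V]$, we always have $\mathcal V\le\sqrt{\kappa\ln(ek)/m}$. Theorem 4.1 therefore contains a valid form of (1). It improves on that form when $\hat L$ is small or most of the variance lies on correctly accepted samples. It depends on neither the dimension nor the positions of the class means.

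Suppose that $\|c(x)-\mu_y\|\le r$ and $\beta\le2\alpha$, and write $L=\mathbb E_{\mathcal D}L_0$. Then
$$\mathcal V\le\frac{r\|l\|_2}{\tilde\rho}\sqrt{\frac{L\ln(ek/L)}m}.$$
This is the rate of Larsen & Schalburg (2025) in implicit form, now with $k$ classes, abstention and a within-class radius. Our remainder has an extra $k^2$ term, which pays for the unrestricted means. Weaker moment assumptions give intermediate rates.

**Corollary 4.2.** *Let $\beta\le2\alpha$, $p\ge1$ and $V_p=(\mathbb E\|c(x)-\mu_y\|^{2p})^{1/p}<\infty$. On the event of Theorem 4.1, every model with $\hat L=0$ satisfies*
$$\mathbb E_{\mathcal D}L_0\le C\Big(\frac{\|l\|_2^2V_p\ln(ekm)}{\tilde\rho^2m}\Big)^{p/(p+1)}+\frac{C\Lambda}m .$$

The proof of Theorem 4.1 encodes $W$ by a randomized sequence of perceptron corrections, and applies a PAC-Bayesian inequality at each accuracy level. All proofs are in Appendix B.

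## 5 Gating Method

Theorem 4.1 charges most for accepted errors far from their class means. We can limit these by abstaining. Assume $\operatorname{Var}_{\rm intra}>0$, and let $\mathcal M$ be the affine hull of the class means. The *$\epsilon$-gated model* abstains with probability
$$\pi(x)=\min\big\{1,\ \epsilon\operatorname{dist}(c(x),\mathcal M)^2/\operatorname{Var}_{\rm intra}\big\},$$
and otherwise follows $(f,g)$. Denote its coverage, selective risk and expected selective classification loss by $\phi_\epsilon$, $R_\epsilon$ and $\mathcal L_\epsilon$. Let $\hat L_A=\mathbb E_S\min\{1,L_A\}\le\hat L$.

**Theorem 5.1.** *With probability at least $1-\delta$, the following hold for every $l$ and $h$.*

*(i) For every $\epsilon\in(0,1]$, we have $\phi_\epsilon\ge\phi(g)-\epsilon$ and*
$$\phi_\epsilon R_\epsilon\le\hat L_A+C\,\frac{\kappa\ln(ekm)}{\epsilon m}+C\operatorname{Rem}(\hat L_A).$$

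*(ii) If $\lambda\le1/2$ and $\beta\le2\alpha$, then $\epsilon=\sqrt{\kappa\ln(ek/\lambda)/(\lambda m)}$ gives*
$$\mathcal L_\epsilon\le\hat L+C\sqrt{\frac{\lambda\kappa\ln(ek/\lambda)}m}+C\operatorname{Rem}(\hat L).$$

The gate does not need the exact means. One may take $\mathcal M$ to be the affine hull of one feature from each class observed in a second sample of size $m$, and replace $\operatorname{Var}_{\rm intra}$ and $\|l\|_2$ by known upper bounds. The bounds then hold in expectation with $\delta=1/m$, and the coverage drops by at most $2\epsilon+k/m$ (Appendix B.3).

## 6 Lower Bounds

In this section $g$ is SR, $h=0$, $\alpha=\beta=1$, $\rho=1/8$ and $\rho'=1/2$, so $\tilde\rho=1/32$. The constructions use the standard device of orthogonal points missed by the sample, as in Grønlund et al. (2020).

### 6.1 Tightness of the Generalization Bound

**Theorem 6.1.** *(a) Let $n,u\ge4$ be integers and $m\ge nu\ln u$. There is a balanced binary problem in which, with probability at least $1-2/n$, some layer satisfies*
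$$\hat L=0,\qquad \frac{\operatorname{Var}_{\rm intra}}{\operatorname{Var}_{\rm sel}}=2u,\qquad \mathbb E_{\mathcal D}L_0=\frac{n\ln(u/2)}{4m}\ge\frac{\mathcal V}C .$$

*(b) Let $k\ge7$ and $m\ge k^2$. There is a balanced problem in which, with probability at least $1/2$, some layer satisfies*
$$\hat L=0,\qquad \sqrt{\frac{\kappa\ln(ek)}m}\le\frac{C(k\ln k)^{3/2}}m,\qquad \mathbb E_{\mathcal D}L_0\ge\frac{k^2}{20m}.$$

Taking $n$ much larger than $\Lambda$ in (a) shows that $\mathcal V$ is tight across the range of variance ratios, including its logarithm. Part (b) shows that the term $k^2/m$ is necessary.

Part (a) also refutes (1). Its construction has centered features, $\operatorname{Var}_{\rm intra}\le1/2$ and $\|l\|_2\ge1$. With $u=4$ and $n=\lfloor m/6\rfloor$, the right side of (1) tends to zero, while the left side tends to $(\ln2)/24$.

### 6.2 Optimality of Gating

**Theorem 6.2.** *Let $n\ge1$ and $u\ge2$ be integers, $m\ge2nu$ and $\lambda=1/u$. There is a family of binary problems with $\operatorname{Var}_{\rm intra}\le5nu/m$, each admitting a layer with $\|l\|_2^2\le9n$ and $L_{\rm MH}=0$ almost surely, such that every learner, possibly randomized, satisfies on some member*
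$$\Pr[\text{accepted error}]+\lambda\Pr[\text{abstention}]\ge\frac n{32m}.$$
*The probabilities include the draw of $S$.*

The resulting bound on $\kappa$ is $\bar\kappa=\Theta(n^2u/m)$. Hence the expected loss is $\Omega(\sqrt{\lambda\bar\kappa/m})$. If the abstention probability is at most $\epsilon=nu/(64m)$, the probability of an accepted error is at least $n/(64m)=\Omega(\bar\kappa/(\epsilon m))$. Both variance terms in Theorem 5.1 are therefore optimal up to their logarithms. The case $u=2$ shows that the rate $\sqrt{\bar\kappa/m}$ is unavoidable at full coverage.

## 7 Conclusion

This paper bounds the generalization error of a selective classifier by the feature variance on its errors and rejections, and shows that a distance gate trades coverage for a fast rate almost optimally. It remains open whether the factor $k$ inside the logarithm of $\mathcal V$ is necessary, and whether another learner can remove the logarithms in Theorem 5.1. Features trained on $S$, as in CCL-SC, would require additional control of the feature class.

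## A Table of Notations

| Sign | Description |
|---|---|
| $V$ | Abbreviation of $\operatorname{Var}_{\rm intra}$ |
| $\mathcal M$ | An affine subspace of dimension less than $k$, independent of $S$ |
| $\xi(x)$ | $c(x)$ minus its orthogonal projection on $\mathcal M$ |
| $\pi_\eta(x)$ | $\min\{1,\eta\Vert\xi(x)\Vert^2\}$, with $\pi_\infty(x)=I[\xi(x)\ne0]$ |
| $\bar\pi(\eta)$ | $\mathbb E_{\mathcal D}\pi_\eta(x)$ |
| $\operatorname{sm}$ | The softmax function |

## B Theorem Proofs

### B.1 Proof of Theorem 4.1

We first prove a PAC-Bayesian lemma for fixed points with random signs. We then handle the class means, pass to random samples, and apply the result to the Max Hinge loss.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_m\in\mathbb R^d$, and let $F_i:\mathbb R^{k\times d}\to[0,1]$ satisfy $|F_i(W)-F_i(W')|\le\|(W-W')\xi_i\|_\infty$. Let $\theta\in(0,1]$, $C_0=9000$, and $\tau=2^{-N_0}$ for an integer $N_0\ge2$. Define*
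$$U_i(W)=(1-2\tau)(1-4\|\xi_i\|^2)_+\,I[F_i(W)=1],$$
$$Z(\sigma)=\sup_W\Big\{\sum_{\sigma_i=1}U_i(W)-\sum_{\sigma_i=-1}F_i(W)-C_0\|W\|_F^2\ln\frac{12k}\theta\Big\}.$$
*For $\sigma$ uniform on $\{\pm1\}^m$,*
$$\ln\mathbb E\,e^{\tau Z/32}\le2\tau\theta\sum_i\min\{1,4\|\xi_i\|^2\}.$$

*Proof.* Deleting an index with $\|\xi_i\|^2\ge1/4$ cannot decrease $Z$, so assume there is none. Fix $t\in(0,\tau/2]$. Let $u_i=2^{-N_i}$ be the least power of two that is at least $\max\{\|\xi_i\|^2,t\}$, and put $\bar u_i=\max\{u_i,\tau\}=2^{-M_i}$. Then $\bar u_i\le1/4$ and $\bar u_i\le\max\{2\|\xi_i\|^2,\tau\}$.

Index $i$ takes part in the levels $-M_i\le n\le N_i$. Set
$$s_n=\frac{\min\{1,2^{-n}\}}{16},\qquad p_n=\min\{1,4^n\},\qquad \Gamma_{n,i}=2^{N_i-|n|}\ge1 .$$
Define $\varphi_n(r)=I[r\ge1/2]$ for $n<0$, and $\varphi_n(r)=I[r<1-s_n]$ for $n>0$. Let $\varphi_0$ equal $0$, $1/8$ and $1$ on $[0,\frac14)$, $[\frac14,\frac{15}{16})$ and $[\frac{15}{16},1]$, respectively.

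*Step 1: a random code for $W$.* Start from $\hat W=0$ and visit the pairs $(n,i)$ in lexicographic order. Call the current pair a *miss* if $|F_i(\hat W)-F_i(W)|>s_n$. A miss is *corrected* with probability $p_n$, using a fresh coin.

- At any pair that is not corrected, set $v_{n,i}=\varphi_n(F_i(\hat W))$ and emit a blank symbol.
- At a corrected pair, set $v_{n,i}=\varphi_n(F_i(W))$. By the Lipschitz condition, some row $j$ and sign $\varsigma$ satisfy $\varsigma\langle w_j-\hat w_j,\xi_i\rangle>s_n$. Take the first such choice, add $\varsigma s_n\xi_i/u_i$ to $\hat w_j$, and emit $(j,\varsigma,v_{n,i})$.

Each pair has at most $6k$ nonblank symbols. Any string of symbols determines the iterates $\hat W$ and the values $v_{n,i}$ sequentially, without knowledge of $W$.

A correction lowers $\|W-\hat W\|_F^2$ by at least
$$\frac{2s_n^2}{u_i}-\frac{s_n^2\|\xi_i\|^2}{u_i^2}\ge\frac{s_n^2}{u_i}=\frac{2^{-n}\Gamma_{n,i}}{256}.$$
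Therefore
$$\sum_{(n,i)\text{ corrected}}2^{-n}\Gamma_{n,i}\le256\|W\|_F^2.\tag{2}$$
Except at an uncorrected miss, $v_{n,i}=\varphi_n(r')$ for some $r'$ within $s_n$ of $F_i(W)$. Uncorrected misses occur only at negative levels.

*Step 2: a chain between $U_i$ and $F_i$.* Put $\ell_{-M_i-1,i}=0$ and
$$\ell_{n,i}=\begin{cases}v_{n,i}&n\le0,\\ \ell_{n-1,i}-2^{-n-1}v_{n,i}\,I[v_{0,i}=1]&n>0.\end{cases}$$
Write $\Delta_{n,i}=\ell_{n,i}-\ell_{n-1,i}$ and $\ell_i=\ell_{N_i,i}$. Let $B_i$ equal $0$, $2$ or $\bar u_i+(1-\ell_i)/2$ when $v_{0,i}$ equals $0$, $1/8$ or $1$, respectively. We claim that
$$\sum_n2^n\Delta_{n,i}^2\le B_i+3\sum_{n<0}2^nI[(n,i)\text{ is a miss}],\tag{3}$$
$$U_i(W)\le(1-\bar u_i)\Big(\ell_i-\frac{B_i}{32}\Big),\qquad(1-\bar u_i)\Big(\ell_i+\frac{B_i}{32}\Big)\le F_i(W).\tag{4}$$
Since $|\Delta_{n,i}|\le1$, the last sum in (3) pays for both increments adjacent to each miss at a negative level. Write $r=F_i(W)$ and consider three cases.

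If $v_{0,i}=0$, then $r<5/16$, and $v_{n,i}=0$ at every negative level without a miss. All remaining increments vanish, and $\ell_i=U_i(W)=0$. Both claims follow.

If $v_{0,i}=1/8$, then $3/16\le r<1$, so $U_i(W)=0$. The left side of (3) is at most $\sum_{n\le0}2^n=2$. The two brackets in (4) are $1/16$ and $3/16$. Both claims follow again.

If $v_{0,i}=1$, then $r\ge7/8$, and $v_{n,i}=1$ at every negative level without a miss. The first level contributes at most $\bar u_i$ to (3), and the positive levels contribute exactly $(1-\ell_i)/2$. This proves (3).

For the first part of (4) in this case, note that $\ell_i\ge1/2\ge B_i$, which suffices when $r<1$. When $r=1$, all $v_{n,i}$ with $n>0$ vanish. Thus $\ell_i=1$, and $(1-\bar u_i)(1-\bar u_i/32)\ge1-2\bar u_i\ge U_i(W)$.

For the second part, let $x=8(1-r)\in[0,1]$. At each positive level with $2^{-n}<x$ we have $r+s_n<1-s_n$, so $v_{n,i}=1$. Since $\sum_{n\ge1:\,2^{-n}<x}2^{-n}\ge x$ and $\sum_{n>N_i}2^{-n}=u_i$, we obtain $1-\ell_i\ge(x-u_i)/2$. Hence
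$$\ell_i+\frac{B_i}{32}\le1-\frac{1-\ell_i}2+\frac{\bar u_i}{32}\le r+\frac{\bar u_i}2 .$$
As $r\ge1/2$, we have $(1-\bar u_i)(r+\bar u_i/2)\le r$. This proves (4).

By (4), index $i$ contributes at most $(1-\bar u_i)(\sigma_i\ell_i-B_i/32)$ to the sums defining $Z$. With $\Delta'_{n,i}=(1-\bar u_i)\Delta_{n,i}$, inequality (3) gives
$$\sum_{\sigma_i=1}U_i-\sum_{\sigma_i=-1}F_i\le\sum_n\underbrace{\sum_i\Big(\sigma_i\Delta'_{n,i}-\frac{2^n}{32}(\Delta'_{n,i})^2\Big)}_{X_n}+\frac3{32}\sum_{n<0,\ i}2^nI[(n,i)\text{ is a miss}].\tag{5}$$

*Step 3: change of measure.* Let $\sigma$ have an arbitrary law, with Kullback–Leibler divergence $K_0$ from the uniform law. Let $W=W(\sigma)$ be arbitrary, and let $Q$ be the joint law of $\sigma$ and the code of $W$.

Under the prior $P$, the signs are uniform, and the signs and symbols are all independent. The symbol at $(n,i)$ is nonblank with probability $q_{n,i}=\theta p_n/(2\Gamma_{n,i}^2)$, and is then uniform among the nonblank symbols.

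The increments at level $n$ depend only on the symbols at levels up to $n$. The inequality $\cosh a\le e^{a^2/2}$ thus gives $\mathbb E_P\exp(2^nX_n/16)\le1$. We use the variational inequality $\mathbb E_QY\le D_{\rm KL}(Q\|P)+\ln\mathbb E_Pe^Y$ for the signs and these symbols. By the chain rule,
$$\mathbb E_QX_n\le16\cdot2^{-n}\Big(K_0+\sum_{n'\le n}\sum_iK_{n',i}\Big),$$
where $K_{n,i}$ is the expected divergence of the symbol at $(n,i)$, given $\sigma$ and the earlier symbols. Summing over $n\ge-N_0$ gives
$$\sum_n\mathbb E_QX_n\le\frac{32K_0}\tau+32\sum_{n,i}2^{-n}K_{n,i}.\tag{6}$$

Whether a pair is a miss is determined by $\sigma$ and the earlier symbols. Without a miss, the conditional divergence is $-\ln(1-q_{n,i})\le2q_{n,i}$. At a miss, since $q_{n,i}\le p_n$, it is at most
$$p_n\ln\frac{6kp_n}{q_{n,i}}=p_n\ln\frac{12k\Gamma_{n,i}^2}\theta\le p_n\Gamma_{n,i}\ln\frac{12k}\theta .$$
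The last step uses $\ln(12k/\theta)\ge2$. Moreover, $2^{-n}\cdot2q_{n,i}=\theta u_i/\Gamma_{n,i}$ and $\sum_n1/\Gamma_{n,i}\le4$. Since $p_nQ[\text{miss}]=Q[\text{corrected}]$ at each pair, (2) yields
$$\sum_{n,i}2^{-n}K_{n,i}\le4\theta\sum_iu_i+256\ln\frac{12k}\theta\ \mathbb E_Q\|W\|_F^2.\tag{7}$$

For $n<0$ we have $2^nQ[\text{miss}]=2^{-n}Q[\text{corrected}]$. By (2), the last term of (5) therefore has expectation at most $24\,\mathbb E_Q\|W\|_F^2$. We now combine (5)–(7). As $C_0\ge32\cdot256+24$ and $W(\sigma)$ was arbitrary,
$$\mathbb E_QZ\le\frac{32K_0}\tau+128\,\theta\sum_iu_i .$$
Choose the law of $\sigma$ proportional to $e^{\tau Z/32}$. Then
$$\ln\mathbb E_Pe^{\tau Z/32}=\frac\tau{32}\mathbb E_QZ-K_0\le4\tau\theta\sum_iu_i .$$
Use $u_i\le2\max\{\|\xi_i\|^2,t\}$ and let $t\to0$. ∎

The next lemma discretizes the action of the layer on $\mathcal M$ without bounding its size. We use the inequality $\|\operatorname{sm}(o)-\operatorname{sm}(o')\|_1\le\|o-o'\|_\infty$. To verify it, note that at output $p$ the derivative in direction $v$ has $\ell_1$ norm $\sum_jp_j|v_j-\langle p,v\rangle|\le(\sum_jp_jv_j^2)^{1/2}$.

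**Lemma B.2.** *Let $a_1,\dots,a_m\in\mathbb R^k$ and $K>0$. There is a set $\mathcal A\subset\mathbb R^{k\times k}$ with $\ln|\mathcal A|\le Ck^2\ln(km(1+K))$ such that, for every $A\in\mathbb R^{k\times k}$, some $A'\in\mathcal A$ satisfies*
$$\|\operatorname{sm}(Aa_i+v)-\operatorname{sm}(A'a_i+v)\|_1\le\frac1{Km}\quad\text{for all $i$ and all }\|v\|_\infty\le\frac{\sqrt m}K .$$

*Proof.* Let $\zeta=1/(2Km)$. Let $T$ be the least multiple of $\zeta$ that is at least $2\sqrt m/K+\ln(1+8kKm)$. Consider the signs, in $\{-,0,+\}$, of the affine functions
$$A\mapsto(Aa_i)_j-(Aa_i)_{j'}-t,\qquad i\in[m],\quad j,j'\in[k],\quad t\in\zeta\mathbb Z\cap[-T,T].$$
Their number $H$ is bounded by a polynomial in $k$, $m$ and $1+K$. The standard count of faces of a hyperplane arrangement gives at most $\sum_{j\le k^2}2^j\binom Hj\le(2H+1)^{k^2}$ sign patterns. Put one matrix from each pattern in $\mathcal A$.

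If $A$ and $A'$ share a pattern, then $Aa_i$ and $A'a_i$ share a maximal coordinate. Shift both vectors so that this coordinate is zero, and raise all coordinates below $-T$ to $-T$. The resulting vectors differ by at most $\zeta$ in $\ell_\infty$.

After $v$ is added, the raised coordinates have total softmax mass at most $ke^{2\sqrt m/K-T}\le\zeta/4$. Raising can only decrease the other probabilities, so it changes each output by at most $\zeta/2$ in $\ell_1$. The total difference is at most $2\zeta$. ∎

**Lemma B.3.** *Let $F=F(f(x),h,y)\in[0,1]$, where $F$ is a fixed function that is $K$-Lipschitz in $(f(x),h)$ for the $\ell_1$ norm. Put $\Lambda_K=k^2\ln(km(1+K))+\ln(1/\delta)$. With probability at least $1-\delta$, for all $l$, $h$, $\eta>0$ and $\theta\in(0,1]$,*
$$\mathbb E_{\mathcal D}\big[(1-\pi_\eta)I[F=1]\big]\le\mathbb E_SF+C\Big(\theta\bar\pi(\eta)+\frac{K^2\|l\|_2^2\ln(ek/\theta)}{\eta m}+\sqrt{\frac{\Lambda_K\mathbb E_SF}m}+\frac{\Lambda_K}m\Big).$$

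*Proof.* First fix $\eta\in(0,\infty)$, and fix $\theta,\tau$ as in Lemma B.1. Write $z_i=(x_i,y_i)$ and
$$U=(1-2\tau)(1-\pi_\eta)I[F=1],\qquad\operatorname{pen}=\frac{4C_0K^2\|W\|_F^2}\eta\ln\frac{12k}\theta,$$
$$Z_S(\sigma)=\sup_{l,h}\Big\{\sum_{\sigma_i=1}U(z_i)-\sum_{\sigma_i=-1}F(z_i)-\operatorname{pen}\Big\}.$$

*Step 1: reduction to Lemma B.1.* Layers with $K^2\|W\|_F^2>\eta m$ give a value below $-m$, while $W=0$ gives at least $-m$. We may therefore ignore them. Deleting the points with $\pi_\eta(x_i)=1$ cannot decrease the supremum. The remaining layers and points satisfy $\|W\xi(x_i)\|_\infty\le\sqrt m/K$.

Fix $k$ points that affinely span $\mathcal M$, and let $a_i$ be affine coordinates of the projection of $c(x_i)$. The logits then have the form $Aa_i+W\xi(x_i)$, with $A\in\mathbb R^{k\times k}$. Choose $A'$ by Lemma B.2, and choose $h'$ within $1/(Km)$ of $h$ from a fixed net of $[0,1]$ with at most $Km+2$ points. Then
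$$F_i=\min\Big\{1,\ \frac2m+F\big(\operatorname{sm}(A'a_i+W\xi(x_i)),h',y_i\big)\Big\}$$
lies between $F(z_i)$ and $F(z_i)+4/m$.

For fixed $(A',h')$, Lemma B.1 applies to these functions with variable $2KW/\sqrt\eta$ and vectors $\sqrt\eta\,\xi(x_i)/2$. Thus $Z_S$ is at most $4$ plus the maximum of the corresponding variables $Z$. Bounding the maximum of exponentials by their sum gives
$$\mathbb E_\sigma e^{\tau Z_S/32}\le\exp\Big(Ck^2\ln(km(1+K))+2\tau\theta\sum_i\pi_\eta(x_i)\Big).\tag{8}$$
This also holds for $\eta=\infty$, with $\operatorname{pen}=0$. In that case the remaining points have $\xi(x_i)=0$, and we apply Lemma B.1 with zero vectors and constant functions.

*Step 2: symmetrization.* Let $\Phi=\sup_{l,h}\{m\mathbb E_{\mathcal D}U-m\mathbb E_SF-2\operatorname{pen}\}$, and let $S'$ be an independent copy of $S$. Apply Jensen's inequality, and exchange $z_i$ with $z_i'$ whenever $\sigma_i=1$. Together with Cauchy–Schwarz, this gives
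$$\mathbb Ee^{\tau\Phi/64}\le\mathbb Ee^{\tau(Z_S(\sigma)+Z_{S'}(-\sigma))/64}\le\mathbb Ee^{\tau Z_S/32}.$$
Since $e^a\le1+2a$ on $[0,1]$, we have $\mathbb E\exp(2\tau\theta\sum_i\pi_\eta(x_i))\le\exp(4\tau\theta m\bar\pi(\eta))$. By (8) and Markov's inequality, with probability at least $1-\delta$, all $l,h$ satisfy
$$\mathbb E_{\mathcal D}U\le\mathbb E_SF+\frac{2\operatorname{pen}}m+256\,\theta\bar\pi(\eta)+\frac{C\Lambda_K}{\tau m}.\tag{9}$$

*Step 3: uniformity in the parameters.* The function $\bar\pi$ is continuous and nondecreasing on $[0,\infty]$, and $\bar\pi(0)=0$. For $j\in[m]$, let $\eta_j$ be the largest $\eta\in(0,\infty]$ with $\bar\pi(\eta)\le j/m$. Take a union bound in (9) over these values, and over the powers of two $\theta\in[\frac1{2m},1]$ and $\tau\in[\frac1{4m},\frac14]$. Its cost $O(\ln(2m))$ is absorbed by $C\Lambda_K$.

For arbitrary $\eta$, the index $j=\max\{1,\lceil m\bar\pi(\eta)\rceil\}$ satisfies $\eta_j\ge\eta$ and $\bar\pi(\eta_j)\le\bar\pi(\eta)+1/m$. Replacing $\eta$ by $\eta_j$ thus changes the left side of the lemma by at most $1/m$. Round $\theta$ up to its grid as well. Neither rounding increases the penalty, and the product $\theta\bar\pi(\eta)$ becomes at most $2\theta\bar\pi(\eta)+3/m$.

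Finally, divide (9) by $1-2\tau$, using $(1-2\tau)^{-1}\le1+4\tau$. The lemma follows on taking the largest grid value $\tau\le\min\{1/4,\sqrt{\Lambda_K/(m\mathbb E_SF)}\}$. ∎

*Proof of Theorem 4.1.* Let $\mathcal M$ be the affine hull of the class means. Then $\|\xi(x)\|\le\|c(x)-\mu_y\|$, so $\bar\pi(\eta)\le\eta V$.

Write $\bar L_A=\min\{1,L_A\}$ and $\bar L_R=\min\{1,L_R\}$, and define
$$H_1=1-\lambda,\quad F^{(1)}=\frac{(\bar L_A-\lambda)_+}{1-\lambda},\qquad H_2=\lambda,\quad F^{(2)}=\max\{\bar L_A,\bar L_R\}.$$
If $\lambda=1$, omit the first pair. Let $\mathcal E_1$ be the event of an accepted error, and $\mathcal E_2$ the event of an accepted error or a rejection. Then $F^{(j)}=1$ on $\mathcal E_j$, and
$$L_0=\sum_jH_jI[\mathcal E_j],\qquad\sum_jH_jF^{(j)}\le\max\{\bar L_A,\lambda\bar L_R\}\le\min\{1,L_{\rm MH}\}.\tag{10}$$
Indeed, if $\bar L_A\le\lambda$, the second sum is $\lambda\max\{\bar L_A,\bar L_R\}$. Otherwise it is at most $(\bar L_A-\lambda)+\lambda$.

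Both $\gamma$ and $g-h$ are $1$-Lipschitz in $(f(x),h)$, and $\frac\alpha2(\frac1\rho+\frac1{\rho'})\le1/\tilde\rho$. Hence $F^{(j)}$ is $K_j$-Lipschitz with $K_j=\nu_j/(H_j\tilde\rho)$, where $\nu_1=1$ and $\nu_2=\nu$. Concavity gives $H_j\ln(1+K_j)\le\ln(1+1/\tilde\rho)$, so $H_j\Lambda_{K_j}\le\Lambda$.

Apply Lemma B.3 to each $F^{(j)}$ with failure probability $\delta/2$, and multiply by $H_j$. For all $l,h,\eta,\theta$,
$$H_j\mathbb E_{\mathcal D}\big[(1-\pi_\eta)I[\mathcal E_j]\big]\le H_j\mathbb E_SF^{(j)}+C\Big(H_j\theta\bar\pi(\eta)+\frac{\nu_j^2\|l\|_2^2\ln(ek/\theta)}{\tilde\rho^2H_j\eta m}+\operatorname{Rem}(\hat L)\Big).\tag{11}$$

Let $v_j=\mathbb E[\|c(x)-\mu_y\|^2I[\mathcal E_j]]$, so that $\mathbb E[\pi_\eta I[\mathcal E_j]]\le\eta v_j$. Take $\theta=v_j/V$ and minimize over $\eta$ to obtain
$$H_j\Pr[\mathcal E_j]\le H_j\mathbb E_SF^{(j)}+C\sqrt{\frac{\|l\|_2^2\,\nu_j^2v_j}{\tilde\rho^2m}\ln\frac{ekV}{v_j}}+C\operatorname{Rem}(\hat L).$$
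If $v_j=0$, minimize over $\eta$ first and then let $\theta\to0$; the square root vanishes.

We have $\nu_j^2v_j\le\operatorname{Var}_{\rm sel}$ and $\nu_j\le1$. As $v\ln(ekV/v)$ increases on $[0,V]$, each square root is at most $\mathcal V$. Summing over $j$ and using (10) completes the proof. ∎

### B.2 Proof of Corollary 4.2

Let $L=\mathbb E_{\mathcal D}L_0$. Since $\omega\le L_0\le1$, Hölder's inequality gives $\operatorname{Var}_{\rm sel}\le V_pL^{1-1/p}$. As $V\le V_p$, monotonicity gives
$$\operatorname{Var}_{\rm sel}\ln\frac{ekV}{\operatorname{Var}_{\rm sel}}\le V_pL^{1-1/p}\ln\frac{ek}L .$$
Let $C\ge1$ be the constant in Theorem 4.1. Either $L\le2C\Lambda/m$, or $L\ge1/m$ and $L\le2C\mathcal V$. In the second case,
$$L^{1+1/p}\le\frac{4C^2\|l\|_2^2V_p\ln(ekm)}{\tilde\rho^2m}.$$
Both cases give the claim. ∎

### B.3 Proof of Theorem 5.1

The gate is $\pi_\eta$ with $\eta=\epsilon/V$. It lowers the coverage by at most $\bar\pi(\eta)\le\epsilon$. We allot failure probability $\delta/2$ to each part.

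For (i), we have $\phi_\epsilon R_\epsilon=\mathbb E[(1-\pi_\eta)I[\mathcal E_1]]$, and $\bar L_A=1$ on $\mathcal E_1$. Apply Lemma B.3 with $F=\bar L_A$, $K=1/\tilde\rho$ and $\theta=1/m$.

For (ii), we have $\mathcal L_\epsilon=\mathbb E[(1-\pi_\eta)L_0]+\lambda\bar\pi(\eta)$. The assumptions give $\sum_j\nu_j^2/H_j=(1-\lambda)^{-1}+\lambda\le3$. Summing (11) with $\theta=\lambda$ yields
$$\mathcal L_\epsilon\le\hat L+C\Big(\lambda\bar\pi(\eta)+\frac{\kappa\ln(ek/\lambda)}{\epsilon m}+\operatorname{Rem}(\hat L)\Big).$$
Substitute the stated $\epsilon$, or let $\epsilon\to0$ if $\kappa=0$. ∎

For the estimated gate, use the first example of each class in the second sample. The class of a test point is absent from that sample with probability $\sum_y\Pr[y](1-\Pr[y])^m\le k/m$. If it is present, the expected squared distance to its representative is twice the variance of that class. Hence $\mathbb E\bar\pi(\eta)\le2\eta V+k/m$. Lemma B.3 and (11) hold for every $\mathcal M$ independent of $S$, and are linear in $\bar\pi(\eta)$. Taking expectations with $\delta=1/m$ proves the statement that follows Theorem 5.1.

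### B.4 Proofs of Theorems 6.1 and 6.2

Let $G=\ln(3k)$. If the correct logit exceeds all others by at least $G$, then $f_y\ge3/4$ and $\gamma\ge1/2$. Consequently $L_A=(1+g-4\gamma)_+=0$ and $L_R=(1-2g)_+=0$.

We also use the following fact. Let $X$ count how many of a family of disjoint sets contain no sample point. The indicators in this count are pairwise negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives
$$\Pr[X<\mathbb EX/2]\le4/\mathbb EX.\tag{12}$$
Below, $c$ is the identity and all vectors $e_i,e'_j$ are orthonormal.

*Proof of Theorem 6.1(a).* Let $p=\ln(u/2)/(2m)$, so that $nup\le1/2$. Class 2 is the point $-e_0$, with mass $1/2$. Class 1 puts mass $p/2$ on each point $e_0\pm e_i$ for $i\in[nu]$, and its remaining mass on $e_0$. Thus $V=nup$.

Each pair $e_0\pm e_i$ is unseen with probability $(1-p)^m\ge e^{-2pm}=2/u$. By (12), with probability at least $1-2/n$ there is a set $J$ of $n$ unseen indices. Take zero bias and rows
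$$w_1=-w_2=\frac G2\Big(e_0-2\sum_{i\in J}e_i\Big).\tag{13}$$
Then $\hat L=0$ and $\|l\|_2^2=G^2(1+4n)/2\le9n$. The errors are exactly the points $e_0+e_i$ with $i\in J$. Hence $\mathbb E_{\mathcal D}L_0=\operatorname{Var}_{\rm sel}=np/2$, and
$$\mathcal V^2\le C\,\frac{n^2p\ln(4eu)}m\le C(np)^2 .\qquad∎$$

*Proof of Theorem 6.1(b).* Class $y$ has mass $1/k$. It puts mass $1/(2m)$ on each point $\sqrt k\,e_y\pm e'_j$ for $j\ne y$, and the rest on $\sqrt k\,e_y$. Thus $V=k(k-1)/m$.

Each pair $(y,j)$ is unseen with probability $(1-1/m)^m\ge1/4$. By (12), with probability at least $1/2$ there are at least $k(k-1)/8$ unseen pairs. Let $b_{yj}=-G$ for unseen pairs and $b_{yj}=-3G$ otherwise. Take zero bias and rows
$$w_j=2Ge'_j+k^{-1/2}\sum_{y\ne j}b_{yj}e_y .$$
At every training point the correct logit is zero and all others are at most $-G$, so $\hat L=0$. For an unseen pair $(y,j)$, the point $\sqrt k\,e_y+e'_j$ has $j$th logit $G$ and is misclassified. Therefore
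$$\mathbb E_{\mathcal D}L_0\ge\frac{k(k-1)}{16m}\ge\frac{k^2}{20m}.$$
Finally, $\|l\|_2^2\le13kG^2$, so $\kappa\le Ck^3\ln^2k/m$. ∎

*Proof of Theorem 6.2.* Put mass $1/m$ on each point $e_0+e_i$ for $i\in[nu]$. Split the remaining mass equally between $e_0$, with label 1, and $-e_0$, with label 2. Partition $[nu]$ into $n$ groups of size $u$. In each group, independently choose a uniformly random *special* index. Its point receives label 2, and the others receive label 1.

Measuring distances from $e_0$ for class 1 and from $-e_0$ for class 2 shows that $V\le5nu/m$. The layer (13), with $J$ the set of special indices, has $L_{\rm MH}=0$ almost surely.

Fix a group. Condition on the unlabeled sample, on the other groups' special indices, and on the learner's randomness. Let $X$ be the number of unseen indices in this group. With probability $X/u$, the special index is unseen. It is then uniform among the unseen indices, and the labeled sample does not depend on which one it is.

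If also $X\ge2$, any action at an unseen point has expected cost at least $\min\{\lambda,1/X,1-1/X\}=1/u$. The group therefore contributes at least
$$\frac{\mathbb E[X(X-1)]}{u^2m}=\frac{u-1}{um}\Big(1-\frac2m\Big)^m\ge\frac1{32m}$$
to the expected loss, since $m\ge4$. Summing over the groups gives an average loss of at least $n/(32m)$. Some choice of the special indices has at least this loss. ∎
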